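# Limits on the Characterization Scope of Stein's Method for Sobolev Densities on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's method on a Riemannian manifold compares a distribution $Q$ with a target $P$ through the weighted Laplacian of $P$. For positive locally Lipschitz densities on complete manifolds, Qu and Vemuri showed that this operator is essentially self-adjoint on $C_c^\infty$. They deduced that smooth test functions separate $P$ from every other $Q$ with $dQ/dP\in L^2(P)$. We study how far the Lipschitz hypothesis can be weakened in dimension $n\ge3$, for densities that are locally bounded above and below and whose score is locally in $L^p$. The critical exponent for essential self-adjointness is exactly $\min(n,4)$. Separation survives beyond it and holds for all $p\ge 4-4/n$. For $n\ge4$ and $2\le p<4-4/(n-1)$, we construct a target and a different distribution, with square-integrable likelihood ratio, that satisfy the same Stein identities. The counterexamples exist on every complete manifold containing a flat ball.

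## 1 Introduction

Stein's method identifies a distribution through an operator whose images have mean zero. On a manifold, the usual choice is the weighted Laplacian. Qu and Vemuri [21] defined this operator for densities that are only locally in $H^1$, and showed that its Friedrichs extension characterizes the target among square-integrable alternatives.

The domain of that extension is implicit, whereas kernel discrepancies and control variates use smooth test functions. The passage to smooth test functions in [21] requires a locally Lipschitz density. This paper locates where, between $H^1$ and Lipschitz regularity, that passage breaks down.

### 1.1 Context

Throughout, $M$ is a complete connected smooth Riemannian manifold without boundary, of dimension $n\ge3$, with volume measure $v$. The target is a probability measure $dP=\rho\,dv$ with $\rho=e^{-\phi}$. Its Stein operator is
$$\mathcal L_Pf=\rho^{-1}\operatorname{div}(\rho\nabla f)=\Delta f-\langle\nabla\phi,\nabla f\rangle .$$

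**Definition 1.1.** For $p\ge2$, we write $P\in\mathcal T^p(M)$ if $\phi$ is locally bounded and its weak gradient is locally in $L^p$.

These targets satisfy the hypotheses $e^{-\phi}\in H^1_{\rm loc}$ and $e^{\phi}\in L^1_{\rm loc}$ used in [21]. Writing $Q(f)=\int f\,dQ$, we consider two properties of $P$.

* **(SA)** $\mathcal L_P$ is essentially self-adjoint on $C_c^\infty(M)$ in $L^2(P)$.
* **(CH)** If $Q$ is a probability measure with $dQ/dP\in L^2(P)$ and $Q(\mathcal L_Pf)=0$ for all $f\in C_c^\infty(M)$, then $Q=P$.

Property (SA) implies (CH). Both are established for locally Lipschitz densities in [21, Theorem 3.4 and Corollary 3.4.1]. Let $p_{\rm SA}(n)$ and $p_{\rm CH}(n)$ be the infima of the exponents $p\ge2$ for which the respective property holds for every $n$-dimensional $M$ and every $P\in\mathcal T^p(M)$.

### 1.2 Prior Works on Weighted Laplacians with Rough Densities

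The later work [22], on first-order kernel Stein discrepancies, retains the Lipschitz hypothesis. Weaker conditions for (SA) are known on $\mathbb R^n$, where the Lipschitz case is due to Wielens [25]. Liskevich and Semenov [18] proved (SA) when $\nabla\phi\in L^4(P)$. Bogachev, Krylov and Röckner [3] proved it on $\mathcal T^p$ for $p>n$.

The closest results are those of Kolb [15], which covers $\mathcal T^4(\mathbb R^n)$, and Lee [16], which covers $\mathcal T^n(\mathbb R^n)$. Lee also treats every $p>2$ for continuous densities that are locally $W^{1,n}$ outside a ball. A further sufficient condition appears in [27].

The exponent $4$ is known to be optimal if the density may vanish [9], as the weights $|x|^a$ on the line show. We know of no earlier example establishing its optimality for densities bounded above and below. Serrin's pathological solutions [23] (see also [14]) have a point singularity of order $|x|^{2-n-\varepsilon}$. This is not square integrable when $n\geq4$, and it does not reach the range $3\le p<4$.

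For the continuity equation, Bruè, Colombo and De Lellis [4] showed that nonnegativity allows uniqueness to be proved beyond the classical range of exponents. Our separation of (CH) from (SA) is an elliptic phenomenon of the same kind.

### 1.3 Our work

* **The exact threshold for self-adjointness.** We prove $p_{\rm SA}(n)=\min(n,4)$, so the results of Kolb and Lee are jointly optimal on this scale. We also go below $L^4$: a bound on the local oscillation of $\phi$ lowers the sufficient exponent to $4-2\alpha$, where $\alpha$ is a De Giorgi exponent.

* **Characterization without self-adjointness.** Property (CH) holds on $\mathcal T^{4-4/n}$. This exponent is strictly below $p_{\rm SA}(n)$ for every $n\ge3$.

* **Two distributions with the same Stein identities.** For $n\ge4$, property (CH) fails for some target in $\mathcal T^p$ whenever $2\le p<4-4/(n-1)$. Consequently
$$4-\frac4{n-1}\le p_{\rm CH}(n)\le4-\frac4n .$$
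We do not determine $p_{\rm CH}(n)$ within this interval.

Section 2 lists the tools we use, Section 3 states the theorems and their applications, and Section 4 concludes. The proofs are in the Appendix.

## 2 Desiderata: Elliptic Estimates, Lipschitz Truncation and Potential Theory

The letters $C,c$ denote positive constants that may change from line to line. We write $W^{k,p}$ for the space with $k$ derivatives in $L^p$, and $aB$ for the ball concentric with $B$ with $a$ times its radius. A *weak solution* always belongs to $H^1_{\rm loc}$.

### 2.1 Elliptic Estimates

**Proposition 2.1.** *Consider $-\operatorname{div}(\rho\nabla f)+\iota\rho f=h$ on a relatively compact region, where $\iota\in\{0,1\}$, $h$ is bounded, and $\rho$ lies between two positive constants. The following estimates depend on $\rho$ only through those constants.*

1. *Weak solutions satisfy the local boundedness and Hölder estimates, which hold up to a smooth boundary for zero Dirichlet data. The interior Hölder exponent depends only on $n$ and the ellipticity ratio.*
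2. *If $f\ge0$ on $4B$ and $B$ has small radius $t$, then $\sup_Bf\le C(\inf_Bf+t^2\|h\|_\infty)$. A nonnegative weak supersolution of the homogeneous equation on a ball vanishes identically if it vanishes on an open subset.*
3. *The Dirichlet Green function is at most $C\operatorname{dist}(x,y)^{2-n}$. For nearby points in a compact subset of the domain, it is at least $c\operatorname{dist}(x,y)^{2-n}$.*
4. *Let $\iota=0$, $h=0$, and $y\in\mathbb R^{n-1}\times\{0\}$. Let $f_1,f_2$ be positive weak solutions on $B(y,8r)\cap\{x_n>0\}$ that vanish continuously on its flat part. Then $f_1/f_2\le C(f_1/f_2)(y+re_n)$ on $B(y,r)\cap\{x_n>0\}$.*

*Proof.* See [12, Chapter 8] for 1 and 2, [24] for 3, and [5] for 4. ∎

On small balls, the Green representation for the Laplacian gives
$$|\nabla f(y)|\le \frac Cs\sup_{B(y,s)}|f|+C\int_{B(y,s)}\operatorname{dist}(y,z)^{1-n}\,d|\Delta f|(z).\tag{2.1}$$

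### 2.2 Lipschitz Truncation

**Proposition 2.2** ([10, §6.6.3]). *Let $P\in\mathcal T^p(M)$ and let $\Omega$ be a relatively compact smooth domain. For large $\lambda$ there is a Lipschitz function $\phi_\lambda$ on $\Omega$, lying within the essential bounds of $\phi$, such that $|\nabla\phi_\lambda|\le\lambda$ and $v\{\phi_\lambda\ne\phi\}=o(\lambda^{-p})$.*

It follows by Hölder's inequality that
$$\|\nabla\phi_\lambda\|_{L^p(\Omega)}\le C,\qquad \|\nabla(\phi-\phi_\lambda)\|_{L^2(\Omega)}=o(\lambda^{1-p/2}).\tag{2.2}$$
We put $\rho_\lambda=e^{-\phi_\lambda}$ and $\mathcal L_\lambda=\Delta-\langle\nabla\phi_\lambda,\nabla\,\cdot\,\rangle$. Lewis [17] applied such truncations to very weak solutions; here they are applied to the coefficient.

Weak solutions of $(1-\mathcal L_\lambda)f=h$ with $h$ bounded lie in $W^{2,q}_{\rm loc}$ for all $q<\infty$. If $u\in L^2(P)$ and $P\big(u(\iota-\mathcal L_P)f\big)=0$ for all $f\in C_c^\infty$, then by approximation this identity holds for compactly supported $f\in W^{2,q}$, $q>n$. We use both facts without comment.

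### 2.3 Potential Theory

Given $d\in(n-2,n-1)$ and a signed measure $\xi$ on $\mathbb R^n$, set
$$[\xi]=\sup_{x\in\mathbb R^n,\ 0<s\le1}s^{-d}|\xi|(B(x,s)).$$

**Proposition 2.3.** *Let $\xi$ be supported in a ball of fixed radius, with $[\xi]<\infty$.*

1. *The Newtonian potential of $|\xi|$ is bounded by $C[\xi]$ and has finite energy. Moreover $\int|\cdot-y|^{1-n}d|\xi|(y)\in L^2(\mathbb R^n)$.*
2. *With $q=2d/(n-2)>2$, we have $\|f\|_{L^q(|\xi|)}\le C_\xi\|\nabla f\|_2$ for $f\in H^1(\mathbb R^n)$.*
3. *If $\xi$ is supported in $\overline{B_1}$ and $f\ge0$ is superharmonic on $B_3$, then $\int f\,d|\xi|\le C[\xi]\inf_{B_1}f$.*

*Proof.* Statement 1 follows by summing over dyadic annuli and using the composition formula for Riesz kernels. Statement 2 is Adams's trace inequality [1, §7.2].

For 3, use the Riesz decomposition on $B_2$. Harnack's inequality handles the harmonic part and the Green kernels with pole outside $B_{3/2}$. A Green kernel with pole in $B_{3/2}$ is at least $c$ on $B_1$, and its $|\xi|$-integral is at most $C[\xi]$. ∎

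We also need two iteration lemmas.

* **Absorption** [13, Lemma 6.1]. Let $Z\ge0$ be bounded on $[r,R]$ and let $0<\kappa<1$. If $Z(r_1)\le\kappa Z(r_2)+A(r_2-r_1)^{-k}$ whenever $r_1<r_2$, then $Z(r)\le C(\kappa,k)A(R-r)^{-k}$.
* **Stampacchia's lemma** [24, Lemme 4.1]. Let $Z\ge0$ be nonincreasing and let $q>2$. If $(k'-k)^qZ(k')\le CZ(k)^{q-1}$ whenever $k'>k\geq 0$, then $Z\big(k+C'Z(k)^{1-2/q}\big)=0$.

## 3 Main Results

Our examples require $M$ to contain an open ball isometric to a Euclidean one, as $\mathbb R^n$ and flat tori do. Fix such a ball and a probability measure $P_0$ with smooth positive density. Call $P$ a *local modification* of $P_0$ if $dP/dP_0$ lies between two positive constants and is constant outside that ball.

### 3.1 Essential Self-adjointness

**Theorem 3.1.** *For each $n\geq3$ and $\omega<\infty$ there is $\alpha=\alpha(n,\omega)\in(0,1)$ such that (SA) holds in each of the following cases.*

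* *(C1) Every point has a neighborhood on which the essential oscillation of $\phi$ is at most $\omega$, and $P\in\mathcal T^{4-2\alpha}(M)$.*
* *(C2) $P\in\mathcal T^p(M)$ for all $p<4$.*
* *(C3) $n=3$ and $P\in\mathcal T^3(M)$.*

*Proof.* See Appendix A.1. ∎

On $\mathbb R^3$, case (C3) is Lee's theorem [16]. The next result shows that for $n\ge4$ no single exponent below $4$ can replace (C2).

**Theorem 3.2.** *Suppose $M$ contains a flat ball and $2\le p<\min(n,4)$. Then $P_0$ has a local modification $P\in\mathcal T^p(M)$ for which $(\mathcal L_P,C_c^\infty(M))$ has infinite deficiency indices. If $M$ is compact, the closure of $\mathcal L_PC^\infty(M)$ has infinite codimension in $L^2(P)$.*

*Proof.* See Appendix A.2. ∎

Together these theorems give $p_{\rm SA}(n)=\min(n,4)$. The example spreads Serrin-type singularities over a Cantor set of codimension between $p$ and $4$.

### 3.2 Characterization Scope of the Smooth Stein Pair

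The singular solutions behind Theorem 3.2 change sign, so they are not likelihood ratios. Testing a nonnegative solution requires only a one-sided Stein inequality, and this lowers the exponent.

**Theorem 3.3.** *Every $P\in\mathcal T^{4-4/n}(M)$ satisfies (CH).*

*Proof.* See Appendix A.3. ∎

**Corollary 3.3.1.** *Let $P\in\mathcal T^{4-4/n}(M)$, and let $Q_k\ll P$ be probability measures with $\sup_k\|dQ_k/dP\|_{L^2(P)}<\infty$. Then*
$$Q_k\to P\text{ weakly}\iff Q_k(\mathcal L_Pf)\to0\quad\text{for all }f\in C_c^\infty(M).$$

*Proof.* Every weak $L^2(P)$ limit point of $dQ_k/dP$ is a probability density, and $\mathcal L_Pf\in L^2(P)$. Using Theorem 3.3 for the right side, each side is equivalent to every such limit point being $1$. ∎

The exponent in Theorem 3.3 cannot be lowered by more than $4/(n(n-1))$.

**Theorem 3.4.** *Suppose $n\ge4$, $M$ contains a flat ball, and $2\le p<4-4/(n-1)$. Then there are a local modification $P\in\mathcal T^p(M)$ of $P_0$ and a probability measure $Q\ne P$ such that $dQ/dP\in L^2(P)$ and*
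$$Q(\mathcal L_Pf)=0\qquad\text{for all }f\in C_c^2(M).$$

*Proof.* See Appendix A.4. ∎

### 3.3 Applications

**Example 3.1 (The Friedrichs extension is needed).** Let $P_0$ be the standard Gaussian on $\mathbb R^n$, $n\ge4$. The target in Theorem 3.4 is within a constant factor of $P_0$, so it satisfies a Poincaré inequality. The extended Stein pair separates it from $Q$ by [21, Theorem 3.2], but no function in $C_c^2$ does. Unlike [21, Example 3.1], this failure involves no boundary.

**Example 3.2 (Kernel Stein discrepancy).** Take $P$ and $Q$ from Theorem 3.4 on a flat torus of dimension at least $4$. For every kernel whose Hilbert space $\mathcal H_k$ lies in $C^2(M)$, the second-order discrepancy of [2, 21] vanishes:
$$\sup\{Q(\mathcal L_Pf):\|f\|_{\mathcal H_k}\le1\}=0,\qquad\text{although }Q\ne P .$$

**Example 3.3 (Characterization without a dense image).** On a flat torus, take $P$ from Theorem 3.2 with $4-4/n\le p<\min(n,4)$. It satisfies (CH) by Theorem 3.3. However, some nonzero $u\in L^2(P)$ is orthogonal to both the constants and $\mathcal L_PC^\infty(M)$. Every smooth $h$ with $P(hu)\ne0$ then satisfies
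$$\inf_{f\in C^\infty(M)}\operatorname{Var}_P(h-\mathcal L_Pf)\ge P(hu)^2/P(u^2)>0 .$$
Thus a Stein pair can satisfy (CH) while its control variates cannot drive the variance to zero.

## 4 Conclusion

For densities locally bounded above and below in dimension $n\ge3$, the two conclusions that [21] draws from Lipschitz continuity have different limits. The critical score exponent is $\min(n,4)$ for essential self-adjointness, and $4-4/n+O(n^{-2})$ for characterization among square-integrable alternatives. For both properties, $4$ is the smallest exponent that works in every dimension. The exact value of $p_{\rm CH}(n)$ is left open.

## Appendix A: Proofs of Theorems

Notation introduced in a subsection is local to it.

### A.1 Proof of Theorem 3.1

Let $u\in L^2(P)$ satisfy $P\big(u(1-\mathcal L_P)f\big)=0$ for all $f\in C_c^\infty$. We must show that $u=0$.

It suffices to prove $u\in H^1_{\rm loc}$. Indeed, completeness provides compactly supported Lipschitz cutoffs $\chi_k\uparrow1$ with $|\nabla\chi_k|\le1/k$. Testing with $\chi_k^2u$ then gives $P(\chi_k^2u^2)\le P(|\nabla\chi_k|^2u^2)\to0$.

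*Cases (C1) and (C2).* Take a small normal coordinate ball $B$ on which the ellipticity ratio is at most $2e^\omega$. Let $\alpha$ be the corresponding exponent in Proposition 2.1(1), and put $p=4-2\alpha$. In case (C2), $\omega$ may depend on $B$.

For $h\in C_c^\infty(\frac14B)$, let $f_\lambda\in H_0^1(B)$ solve $\rho_\lambda(1-\mathcal L_\lambda)f_\lambda=h$. These functions are bounded in $C^\alpha(\frac78B)$ uniformly in $\lambda$.

For $x\in\frac34B$, rescale $B(x,1/\lambda)$ to unit size. The drift is then bounded by $1$, the remaining terms are $O(\lambda^{-2})$, and the oscillation of the solution is $O(\lambda^{-\alpha})$. The interior $W^{2,q}$ estimate gives $|\nabla f_\lambda(x)|\le C_h\lambda^{1-\alpha}$. By (2.2),
$$\|\langle\nabla(\phi-\phi_\lambda),\nabla f_\lambda\rangle\|_{L^2(\frac34B)}=o(\lambda^{2-\alpha-p/2})=o(1).$$

Choose $\chi\in C_c^\infty(\frac34B)$ equal to $1$ on $\frac12B$. Then
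$$(1-\mathcal L_P)(\chi f_\lambda)=\frac h{\rho_\lambda}+\chi\langle\nabla(\phi-\phi_\lambda),\nabla f_\lambda\rangle-2\langle\nabla\chi,\nabla f_\lambda\rangle-f_\lambda\mathcal L_P\chi .$$
The energy estimate gives $\|f_\lambda\|_{H^1}\le C\|h\|_{H^{-1}(B)}$. Since $h$ vanishes near $\operatorname{supp}\nabla\chi$, local boundedness gives the same bound for $\sup_{\operatorname{supp}\nabla\chi}|f_\lambda|$. Also $\mathcal L_P\chi\in L^2$. Integrating against $u\,dP$ and letting $\lambda\to\infty$ yields
$$\Big|\int uh\,dv\Big|\le C\|h\|_{H^{-1}(B)},$$
with $C$ independent of $h$. Hence $u\in H^1_{\rm loc}(\frac14B)$.

*Case (C3).* Uniformly over small balls, $\|\nabla f\|_6\le C\|(1-\Delta)f\|_2$ for $f\in H^2\cap H_0^1(B)$. Choose $B$ so that $\|\nabla\phi\|_{L^3(B)}$ is small. A Neumann series then solves $\rho(1-\mathcal L_P)f=h$ in $H^2\cap H_0^1(B)$. Since $\mathcal L_P:H^2(B)\to L^2(B)$ is bounded, $\chi f$ is an admissible test function. The preceding paragraph now applies with $\phi_\lambda=\phi$. ∎

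### A.2 Proof of Theorem 3.2

After scaling the metric, the flat ball contains $B_9\subset\mathbb R^n$. Choose $\delta>0$ and $\varepsilon\in(0,1)$ with
$$n-4+2\varepsilon<\delta<n-p .$$
Let $K\subset B_1\cap\{x_n=0\}$ be a self-similar Cantor set of dimension $\delta$. Its natural measure satisfies $\mu(B(y,s))\asymp s^\delta$ for $y\in K$ and $s\le1$. Put $d_K=\operatorname{dist}(\cdot,K)$. Dyadic summation gives, on bounded sets,
$$\int|x-y|^{-a}d\mu(y)\asymp d_K(x)^{\delta-a}\quad(a>\delta),\qquad d_K^{-a}\in L^1\quad(a<n-\delta).\tag{A.1}$$

**Step 1: the density.** We use a regularized distance of the type studied in [7, 8]:
$$D(x)=\Big(\int|x-y|^{-n}d\mu(y)\Big)^{-1/(n-\delta)},\qquad t=\frac{x_n}{D}.$$
On $B_9$, (A.1) gives $D\asymp d_K$, $|\nabla D|\le C$, $|\nabla^2D|\le C/D$ and $|t|\le C$. It also gives $\partial_nD\asymp t$ for $x_n>0$. Differentiating the kernel shows that
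$$\operatorname{div}(x_n^2\nabla D^{\delta-n})=0\quad\text{off }K.\tag{A.2}$$

For a small $\kappa>0$, to be fixed below, put $\rho=\max(|t|,\kappa)^2$. This function is even in $x_n$ and lies between positive constants. It is locally Lipschitz off $K$, with $|\nabla\rho|\le C/d_K$. Since $K$ is $\mathcal H^{n-1}$-null and $p<n-\delta$, we have $\rho\in W^{1,p}(B_9)$. Join $\rho$ to the density of $P_0$ by a cutoff in $B_9\setminus B_8$, and normalize. This defines $P$.

**Step 2: a solution that decays slowly at $K$.** Work in $\Omega=B_8\cap\{x_n>0\}$. By (A.2),
$$\operatorname{div}(t^2\nabla D^\varepsilon)=\varepsilon(\varepsilon+n-2-\delta)\,t^2D^{\varepsilon-2}|\nabla D|^2\ge c\,t^4D^{\varepsilon-2}.$$
Also,
$$t^2\nabla(D^\varepsilon t^{-1/2})=(\varepsilon+\tfrac12)x_n^{3/2}D^{\varepsilon-5/2}\nabla D-\tfrac12x_n^{1/2}D^{\varepsilon-3/2}e_n .$$
The divergence of this field is $D^{\varepsilon-2}\big(-\frac14t^{-1/2}+O(t^{1/2})\big)$. It is negative for $t\le t_0$ and at most $CD^{\varepsilon-2}$ for $t\ge t_0$, where $t_0$ and $C$ do not depend on $\kappa$. Therefore, for small $\kappa$,
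$$w=D^\varepsilon\big(1-\sqrt{\kappa/t}\,\big)$$
satisfies $\operatorname{div}(\rho\nabla w)\ge0$ on $\{t>\kappa\}=\{w>0\}$. Decrease $\kappa$ so that also $t(y+se_n)\ge4\kappa$ for $y\in K$ and $0<s\le1$.

Let $G$ be the Green function of $-\operatorname{div}(\rho\nabla\,\cdot\,)$ on $\Omega$, and set
$$H(z)=\int_{\Omega\setminus B_4}G(x,z)\,dx .$$
This is a positive solution on $\Omega\cap B_4$ that vanishes continuously on the flat boundary. It is bounded below on the compact set $\partial B_3\cap\{t\ge\kappa\}$. The positive part of $w$ tends to zero on the flat boundary. The maximum principle gives $H\ge cw$ on $\Omega\cap B_3$, so
$$H(y+se_n)\ge cs^\varepsilon\qquad(y\in K,\ 0<s\le1).\tag{A.3}$$

**Step 3: singular solutions.** For $z=y+se_n$ as in (A.3) and $x\in\Omega$, we claim
$$G(x,z)/H(z)\le C|x-z|^{2-n-\varepsilon}.\tag{A.4}$$
Put $r=|x-y|/32$. If $s\ge r$, then $|x-z|\le33s$, and the claim follows from (A.3) and the Green function bound. If $s<r$, Proposition 2.1(4) bounds the left side by
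$$C\,G(x,y+re_n)/H(y+re_n)\le Cr^{2-n-\varepsilon},$$
and $|x-z|\le33r$. This proves (A.4).

For a closed set $K'\subset K$ with $\mu(K')>0$, define
$$u_s(x)=\int_{K'}\frac{G(x,y+se_n)}{H(y+se_n)}\,d\mu(y),$$
and extend it to $B_8$ as an odd function of $x_n$. On $\Omega$, (A.1) and (A.4) give $u_s(x)\le Cd_K(x-se_n)^{\delta+2-n-\varepsilon}$. Since $2(n-2+\varepsilon-\delta)<n-\delta$, the family $u_s$ is bounded in $L^2$. Let $u$ be a weak limit point as $s\to0$. It is nonzero, because $\int_{\Omega\setminus B_4}u_s=\mu(K')$.

Let $f\in C_c^\infty(B_8)$ have odd part $f_o$. Since $|f_o|\le C|x_n|$, (A.3) gives
$$\int u_s\operatorname{div}(\rho\nabla f)\,dx=-2\int_{K'}\frac{f_o(y+se_n)}{H(y+se_n)}\,d\mu(y)=O(s^{1-\varepsilon}).$$
Thus $\int u\operatorname{div}(\rho\nabla f)\,dx=0$.

Away from $K'$, the $u_s$ are uniformly bounded weak solutions for small $s$. Hence $u$ is a weak solution on $B_8\setminus K'$ and vanishes continuously on $\partial B_8$. It cannot be $H^1$ in a neighborhood of $K'$, since the maximum principle would then give $u=0$.

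**Step 4: deficiency.** Choose $\chi\in C_c^\infty(B_3)$ equal to $1$ on $B_2$. On $\operatorname{supp}\nabla\chi$, the weight is Lipschitz and $u$ is $H^1$. Therefore $\chi u\in D(\mathcal L_P^*)$.

Infinitely many disjoint choices of $K'$ give elements of $D(\mathcal L_P^*)$ that are linearly independent modulo $H^1_{\rm loc}$. The domain of the closure of $\mathcal L_P$ lies in $H^1_{\rm loc}$. The deficiency indices, which are equal, are therefore infinite.

If $M$ is compact, each $\mathcal L_P^*(\chi u)$ has $P$-mean zero. It thus equals $\mathcal L_P\psi$ weakly for some $\psi\in H^1(M)$. The functions $\chi u-\psi$ are linearly independent and orthogonal to $\mathcal L_PC^\infty(M)$. ∎

### A.3 Proof of Theorem 3.3

Put $p=4-4/n$, so that $2<p<n$. Let $u=dQ/dP$ be as in (CH). Fix $h\in C_c(M)$ with $0\le h\le1$, and a relatively compact smooth domain $\Omega$ containing its support. Take $\Omega=M$ if $M$ is compact.

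Let $R^\Omega$ and $R_\lambda$ be the inverses of $1-\mathcal L_P$ and $1-\mathcal L_\lambda$ on $H_0^1(\Omega)$. We will prove
$$Q(R^\Omega h)\le Q(h).\tag{A.5}$$
The idea is to push $R_\lambda h$ below zero wherever its gradient may be large, and then to truncate it by a convex function.

The functions $f_\lambda=R_\lambda h$ take values in $[0,1]$ and converge to $R^\Omega h$ in $L^2$. They are uniformly Hölder continuous on $\overline\Omega$. Hence, for fixed $\eta>0$, the sets $\{f_\lambda\ge\eta\}$ lie in a single compact set $\Omega'\subset\Omega$.

**Step 1: the exceptional set.** Fix $\varepsilon>0$ and put $t=\varepsilon\lambda^{1-p/2}$. The constants below are independent of $\varepsilon$ and of large $\lambda$. Cover $\Omega'$ by balls $B_i=B(x_i,t)$ centered at a maximal $t$-separated subset. For a small $\kappa$, to be fixed in Step 2, call $B_i$ *bad* if
$$\int_{2B_i}|\nabla\phi_\lambda|^p\,dv>\kappa\lambda^{p-n}.$$
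By (2.2) there are at most $C_\kappa\lambda^{n-p}$ bad balls. Our value of $p$ satisfies $n-p=(n-2)(p/2-1)$. The union $E$ of the bad balls therefore obeys
$$t^{-2}v(E)\le C_\kappa\varepsilon^{n-2}.$$

Let $S=R_\lambda(At^{-2}\mathbf 1_E)\ge0$. By the lower Green function bound, we can fix $A$ so that $S\ge1$ on $E$. Since $R_\lambda$ is a contraction on $L^1(\rho_\lambda dv)$,
$$\int_\Omega S\,dv\le C_\kappa\varepsilon^{n-2}.\tag{A.6}$$

**Step 2: a gradient bound.** Put $\Psi=f_\lambda-S$. We claim that $|\nabla\Psi|\le C/t$ on $\{\Psi>\eta\}$.

If $\Psi(x)>\eta$, then $x\in\Omega'$ and $S(x)<1$. So $x$ lies in a ball $B_i$ that is not bad. Harnack's inequality gives $S\le C$ on $2B_i$. On that ball, therefore,
$$|\Psi|\le C,\qquad|\Delta\Psi|\le|\nabla\phi_\lambda||\nabla\Psi|+Ct^{-2}.$$
For $y\in2B_i$, split the following integral at radius $s=\kappa^{1/n}/\lambda$ and use Hölder's inequality on the outer part:
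$$\int_{2B_i}\frac{|\nabla\phi_\lambda(z)|}{\operatorname{dist}(y,z)^{n-1}}\,dv(z)\le C\lambda s+C(\kappa\lambda^{p-n})^{1/p}s^{1-n/p}\le C\kappa^{1/n}.$$

Let $\sigma(y)=2t-\operatorname{dist}(y,x_i)$ and $Z=\sup_{2B_i}\sigma|\nabla\Psi|$, which is finite. Applying (2.1) on $B(y,\sigma(y)/2)$ gives $Z\le C+C\kappa^{1/n}Z$, with $C$ independent of $\kappa$. Fixing $\kappa$ small gives $Z\le C$. The claim follows because $\sigma(x)\ge t$.

**Step 3: the Stein inequality.** Choose a smooth convex $\Phi$ with $\Phi=0$ on $(-\infty,\eta]$, $0\le\Phi'\le1$, and $\Phi(s)\ge s-2\eta$. Then $w=\Phi(\Psi)$ is supported in $\Omega'$, lies in every $W^{2,q}$, and satisfies $|\nabla w|\le C/t$. Convexity gives $\Phi(s)\le s\Phi'(s)$, so
$$(1-\mathcal L_\lambda)w\le\Phi'(\Psi)(1-\mathcal L_\lambda)\Psi\le h .$$
Because $u\ge0$ and $Q(\mathcal L_Pw)=0$, (2.2) yields
$$Q(w)\le Q(h)+Ct^{-1}\|\nabla(\phi-\phi_\lambda)\|_{L^2(\Omega)}=Q(h)+o(1)\qquad(\lambda\to\infty).$$

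On the other hand, $w\ge f_\lambda-2\eta-\min(S,1)$. By (A.6) and the Cauchy–Schwarz inequality, $Q(\min(S,1))\le C\varepsilon^{(n-2)/2}$. Letting $\lambda\to\infty$, then $\varepsilon\to0$, then $\eta\to0$ proves (A.5).

**Step 4: conclusion.** As $\Omega\uparrow M$, the functions $R^\Omega h$ increase to $Rh$. Here $R=(1-\widehat{\mathcal L}_P)^{-1}$ is the resolvent of the Friedrichs extension. By (A.5) and symmetry, $Ru\le u$.

The cutoffs $\chi_k$ of A.1 converge to $1$ in the form norm, so $R1=1$. Hence $P(Ru)=P(u)$, which forces $Ru=u$. Thus $u$ lies in the Friedrichs domain and $P(|\nabla u|^2)=0$. Since $M$ is connected, $u=1$. ∎

### A.4 Proof of Theorem 3.4

We construct a weight $\rho$ and a compactly supported function $0\le\theta\in L^2$ such that $\operatorname{div}(\rho\nabla\theta)$ is a charge that no such function in $H^1$ could produce. The error in this equation is moved to smaller and smaller cubes by two operations. One collects it along thin paths. The other splits it by inserting a region where $\rho$ is large.

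Concentrating an error along thin tubes is an idea from the convex integration scheme of Modena and Székelyhidi [20]. Our estimate for the collecting paths is the dyadic tree estimate of branched transport [19, 26].

#### Parameters and reference measures

We may assume $p>2$. Put
$$m=n-2-\frac p2>0,\qquad\beta_0=\frac{n-1-p}{m}<1 .$$
The hypothesis on $p$ is equivalent to $(n-2)(1-\beta_0)<1$. Choose $\beta\in(0,\beta_0)$ and $d\in(n-2,n-1)$ with $d(1-\beta)<1$, and set $\gamma=m(\beta_0-\beta)>0$. Then choose large integers $b,N$ with
$$b^d<N\le(b-2)^{n-1},\qquad N^{1-\beta}<b .$$

A *cube* means a closed $b$-adic cube $T$ of side $\ell\le1$. A probability vector on the first-generation subcubes of a unit cube generates a self-similar probability measure. We use two such measures.

* On $[0,1]^{n-1}$, give weight $1/N$ to $N$ subcubes that do not touch the boundary. Copy the resulting measure to each face $\Gamma$ of each cube, keeping the order of the free coordinates. Call the copy $\pi_\Gamma$.
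* On $[0,1]^n$, start with weight $1/N$ on $N$ subcubes. Perturb the weights so that all are positive, all are below $b^{-d}$, and their $\beta$-th powers sum to less than $b$. Call the copy of the resulting measure on a cube $\nu_T$.

Set $\mu_T=\nu_T+\sum_{\Gamma}\pi_\Gamma$, summing over the faces of $T$. Distinct subcubes of one generation overlap in $\mu_T$-null sets. For some $b_0<b$, the subcubes $T'$ of generation $j$ satisfy
$$\mu_T|_{T'}\le\mu_T(T')\,\mu_{T'},\qquad\mu_T(T')\le Cb^{-jd},\qquad\sum_{T'}\mu_T(T')^\beta\le Cb_0^{\,j}.\tag{A.7}$$

An *atom* is a triple $(T,\xi,F)$, where $\xi$ is a signed measure of total mass zero and $|\xi|\le F\mu_T$. We call $F$ its *load*. Its *cost* is
$$\ell^{1+\gamma}F^\beta=\ell^{n-p}(F\ell^{-m})^\beta .$$

Suppose two cubes of equal size share a face $\Gamma$. Subtracting $a\pi_\Gamma$ from the measure of one and adding it to that of the other moves mass $a$ without changing their sum. In this way we can *transfer* mass $a$ along a path of adjacent cubes, increasing each load by at most $2|a|$.

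#### Collecting the error

**Lemma A.1.** *There are $k\geq1$ and $\Theta\ge1$ with the following property. The measure of any atom $(T,\xi,F)$ is the sum of the measures of atoms $(T',\xi',F')$ on its generation-$k$ subcubes. Their total cost is at most half the original cost, and $F'(\ell')^{-m}\le\Theta F\ell^{-m}$.*

*Proof.* Start with the restrictions $\xi|_{T'}$, which have loads $F\mu_T(T')$. In each subcube $U$ of generation $0\le j\le k$, choose a representative cube of generation $k$.

For $j=k,\dots,1$, transfer the mass $\xi(U)$ from the representative of $U$ to that of its parent. Use a path of at most $nb^{k-j+1}$ cubes. Since $\xi(T)=0$, every resulting measure has mass zero. Subadditivity of $s\mapsto s^\beta$ and (A.7) give
$$\sum(F')^\beta\le CF^\beta\Big(b_0^k+\sum_{j=1}^kb^{k-j}b_0^{\,j}\Big)\le Cb^kF^\beta .$$
The cost is therefore multiplied by at most $Cb^{-k\gamma}$. Choose $k$ to make this at most $1/2$, and take $\Theta=b^{km}(Cb^k)^{1/\beta}$. ∎

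#### Sweeping a charge onto the reference measure

Let $\nu^*$ be the sum of the measures $\nu_T$ over all unit lattice cubes, and put $r=1/20$. The following form of balayage will keep $\theta$ nonnegative. Its first estimate is a mean value inequality of the type studied by Domar [6] and Fefferman and Stein [11].

**Lemma A.2.** *Let $e$ be a signed measure on $\overline{B(x_0,r)}$ with $[e]\le1$. There are functions $\eta\in H^1(\mathbb R^n)$ and $h$, both supported in $\overline{B(x_0,4r)}$, such that*
$$e+\Delta\eta=h\nu^*,\qquad0\le\eta\le C,\qquad|h|\le C .$$
*The constant does not depend on $x_0$ or $e$.*

*Proof.* Write $B_s=B(x_0,s)$. Since all weights are positive, there is $k_0$ such that $\nu^*(U)\ge\ell(U)^{k_0}$ for every cube $U$.

Let $f$ be continuous on $\overline{B_{4r}}$ and subharmonic inside. Put
$$J=\int_{B_{4r}}|f|\,d\nu^*,\qquad Z(s)=\sup_{B_s}f_+ .$$
Take $3r\le r_1<r_2\le4r$, a point $x\in B_{r_1}$, and $s=(r_2-r_1)/3$. Choose a cube $U\ni x$ with diameter in $(s/b,s]$. Proposition 2.3(3), rescaled to $B(x,3s)$, gives
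$$\int(Z(r_2)-f)\,d\nu_U\le C\,(Z(r_2)-f(x)).$$
Since $\nu^*|_U=\nu^*(U)\nu_U$, it follows that
$$Z(r_1)\le(1-c)Z(r_2)+C(r_2-r_1)^{-k_0}J .$$
Absorption yields $Z(3r)\le CJ$. A second application of Proposition 2.3(3) gives
$$\int(Z(3r)-f)\,d|e|\le C\inf_{B_r}(Z(3r)-f)\le CJ .$$
Hence $|\int f\,de|\le CJ$.

Any smooth $f$ becomes subharmonic on $B_{4r}$ after adding $|x-x_0|^2\max_{\overline{B_{4r}}}(\Delta f)_-/(2n)$. Thus, for every smooth $f$,
$$\int f\,de\le C\int_{B_{4r}}|f|\,d\nu^*+C\max_{\overline{B_{4r}}}(\Delta f)_- .$$
The right side is a sublinear functional of the pair $(f,\Delta f)\in L^1(B_{4r},\nu^*)\times C(\overline{B_{4r}})$. The Hahn–Banach and Riesz theorems give a function $h$ with $|h|\le C$ and a measure $\eta\ge0$ on $\overline{B_{4r}}$ such that
$$\int f\,de=\int fh\,d\nu^*-\int\Delta f\,d\eta .$$
This is the required equation. Having compact support, $\eta$ equals the Newtonian potential of $e-h\nu^*$. Proposition 2.3(1) shows that it is an $H^1$ function bounded by $C$. ∎

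#### Splitting the error

For a function $\theta$ on a cube $T$, let $\theta_T$ be its pullback to $[0,1]^n$, and set
$$\|\theta\|_T=\|\theta_T\|_\infty+\big[\Delta\theta_T|_{(0,1)^n}\big].$$
Since $d>n-2$, we have $\|\theta\|_{T'}\le\|\theta\|_T$ whenever $T'\subset T$.

**Lemma A.3.** *There are $\tau=b^{-l}$, $\varepsilon>0$ and $\Lambda>0$ with the following property. Put*
$$T=[0,1]^n,\qquad I=[\tau,1-\tau]^n,\qquad\varrho=1+\Lambda\operatorname{dist}(\cdot,\mathbb R^n\setminus I).$$
*Let $(T,\xi,F)$ be an atom with $1\le F\le\Theta$. Let $0\le\theta\in H^1(T)$ satisfy $\Delta\theta=-\xi$ in $T^\circ$ and $\|\theta\|_T\le\varepsilon$.*

*Then there are a function $\theta'\in H^1(T)$, with $0\le\theta'\le1$ and $\theta'=\theta$ near $\partial T$, and atoms $(T',\xi',F')$ on the cubes of side $\tau$ that tile the shell $T\setminus I^\circ$, such that*
$$\operatorname{div}(\varrho\nabla\theta'-\nabla\theta)+\sum\xi'=\xi\quad\text{in }\mathbb R^n,\tag{A.8}$$
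$$\sum\tau^{1+\gamma}(F')^\beta\le\tfrac12F^\beta,\qquad F'\le\Theta\tau^m,\qquad\|\theta'\|_{T'}\le\varepsilon\tau^{-p/2}.\tag{A.9}$$

*Proof.* We choose $\tau$ first, then $\varepsilon$, then $\Lambda$. Constants $C$ are independent of all three, and constants $C_\tau$ may depend on $\tau$.

**Step 1: move the boundary charge to $\partial I$.** The number $a=\xi(\partial T)=-\xi(T^\circ)$ satisfies $|a|\le C\varepsilon\le1$. Fix a face $\Gamma_0$ and put $\xi_\partial=\xi|_{\partial T}-a\pi_{\Gamma_0}$. This measure has mass zero, and $|\xi_\partial|\le2F\sum_\Gamma\pi_\Gamma$.

Translate the part of $\xi_\partial$ on each face inward by $\tau$, and call the result $\tilde\xi$. Define $\tilde\pi$ from $\sum_\Gamma\pi_\Gamma$ in the same way. The support of $\pi_\Gamma$ stays at distance at least $1/b\ge\tau$ from the edges of $\Gamma$. Hence $\tilde\xi$ is carried by $\partial I$, and $\tilde\xi(T')=\xi_\partial(T')$ for every shell cube $T'$.

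**Step 2: conduct it through $I$.** Let $\vartheta\in H_0^1(T^\circ)$ solve $\operatorname{div}(\varrho\nabla\vartheta)=\tilde\xi$. We show that $\|\vartheta\|_\infty\to0$ as $\Lambda\to\infty$, uniformly over all $\tilde\xi$ of mass zero with $|\tilde\xi|\le2\Theta\tilde\pi$.

Let $W=\int|\cdot-y|^{1-n}d\tilde\pi(y)\in L^2$. Since $\tilde\xi$ has mass zero, we may subtract from $\vartheta$ its mean over $I$. The pointwise Poincaré inequality [12, Lemma 7.16] then gives
$$\int\varrho|\nabla\vartheta|^2=-\int\vartheta\,d\tilde\xi\le C_\tau\int_I|\nabla\vartheta|\,W .$$
Therefore $\int\varrho|\nabla\vartheta|^2\le C_\tau\int_IW^2/\varrho$, which tends to zero by dominated convergence.

Put $Z(s)=\tilde\pi\{|\vartheta|>s\}$ and $\vartheta_s=(|\vartheta|-s)_+\operatorname{sgn}\vartheta$. Test the equation with $\vartheta_s$. Using only $\varrho\ge1$ and Proposition 2.3(2), we obtain
$$\|\nabla\vartheta_s\|_2\le C_\tau Z(s)^{1-1/q},\qquad(s'-s)^qZ(s')\le C_\tau Z(s)^{q-1}\quad(s'>s).$$
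Stampacchia's lemma and the first inequality give $\|\vartheta\|_\infty\le s+C_\tau Z(s)^{1-2/q}$. Moreover $Z(s)\le C_\tau s^{-q}\|\nabla\vartheta\|_2^q\to0$ for each $s>0$. We can thus fix $\Lambda$ so that $|\vartheta|\le\varepsilon$.

**Step 3: cut off.** Choose a smooth function $0\le\zeta\le1$ on $T$ with $|\nabla^j\zeta|\le C\tau^{-j}$ for $j=1,2$. Let it equal $0$ within distance $2\tau/5$ of $\partial T$, and $1$ beyond distance $3\tau/5$. Put
$$z=\vartheta+\varepsilon-\theta,\qquad\theta_1=\theta+\zeta z=(1-\zeta)\theta+\zeta(\vartheta+\varepsilon)\ge0 .$$
Since $\zeta=1$ near $I$,
$$\operatorname{div}(\varrho\nabla\theta_1-\nabla\theta)=\tilde\xi+\zeta\xi+e,\qquad e=2\nabla\zeta\cdot\nabla z+z\Delta\zeta .$$

**Step 4: sweep the cutoff error.** Dilate space by $1/\tau$ for the moment. In the open shell we have $|z|\le2\varepsilon$ and $[\Delta z]\le\varepsilon$. The support of $\nabla\zeta$ is at distance at least $2/5$ from the complement of the open shell.

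By (2.1), $|\nabla z|$ is bounded on that support by $C\varepsilon$ plus the convolution of $|\Delta z|$ with an integrable kernel. Convolution multiplies $[\,\cdot\,]$ by at most the $L^1$ norm of the kernel. So $[e]\le C\varepsilon$ in the dilated variables.

Split $e$ into pieces carried by balls of radius $r$ centered in its support, whose fourfold enlargements have bounded overlap. The enlargements lie in the open shell. Apply Lemma A.2 to each piece, add the results, and undo the dilation. We obtain $\eta\in H^1$, compactly supported in the open shell, with
$$e+\Delta\eta=\tau^{n-2}h\sum_{T'}\nu_{T'},\qquad0\le\eta\le C\varepsilon,\qquad|h|\le C\varepsilon .$$

Set $\theta'=\theta_1+\eta$. Then $0\le\theta'\le C\varepsilon$. Inside a shell cube, $\Delta\theta'=(1-\zeta)\Delta\theta+\tau^{n-2}h\nu_{T'}$. Hence
$$\|\theta'\|_{T'}\le C\varepsilon.\tag{A.10}$$

**Step 5: form the atoms.** The remaining error is
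$$\xi-\operatorname{div}(\varrho\nabla\theta'-\nabla\theta)=(1-\zeta)\xi-\tilde\xi-\tau^{n-2}h\sum_{T'}\nu_{T'} .$$
It is carried by the shell and has total mass zero. Its restriction to $T'$ is bounded in absolute value by $(3F\mu_T(T')+C\varepsilon)\mu_{T'}$. That restriction has mass $O(\varepsilon)$, because $\xi_\partial(T')$ cancels $\tilde\xi(T')$.

The shell cubes are connected through their faces, so we can transfer all these masses to a single cube. This produces atoms satisfying (A.8), with
$$F'\le3F\mu_T(T')+C_\tau\varepsilon .$$
By (A.7),
$$\sum\tau^{1+\gamma}(F')^\beta\le C\tau^\gamma F^\beta+C_\tau\varepsilon^\beta,\qquad F'\le C\Theta\tau^d+C_\tau\varepsilon .$$
Recall that $F\ge1$ and $d>m$. Taking $\tau$ small, and then $\varepsilon$ small, turns these bounds and (A.10) into (A.9). It also gives $\theta'\le1$. ∎

#### The iteration

Let $T_0=[0,1]^n$, and let $\xi^0=\pi_{\Gamma_1}-\pi_{\Gamma_2}$ for two opposite faces. We construct Lipschitz weights $1\le\rho_j\le1+\Lambda$ and functions $0\le\theta_j\in H^1(\mathbb R^n)$, equal to $1$ and $0$ respectively outside $T_0$. We also construct finite families $\mathcal F_j$ of atoms, on subcubes of $T_0$ with disjoint interiors, such that:

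1. $\operatorname{div}(\rho_j\nabla\theta_j)+\sum_{\mathcal F_j}\xi=\xi^0$.
2. On each cube of $\mathcal F_j$ we have $\rho_j=1$, $F\le\Theta\ell^m$ and $\|\theta_j\|_T\le\varepsilon\ell^{-p/2}$.
3. The total cost of $\mathcal F_j$ is at most $2^{-j}$.

Start with $\rho_0=1$, $\theta_0=0$ and the atom $(T_0,\xi^0,1)$. To pass from $j$ to $j+1$, treat each atom as follows.

* If $F<\ell^m$, apply Lemma A.1 and leave $\rho_j$ and $\theta_j$ unchanged on $T$.
* If $F\ge\ell^m$, rescale $T$ to the unit cube, divide $\xi$ by $\ell^m$, and multiply $\theta_j$ by $\ell^{p/2}$. Property 1 gives $\Delta\theta_j=-\xi$ in $T^\circ$, and the rescaling preserves this equation because $m=n-2-p/2$. Apply Lemma A.3 and scale back.

Both operations preserve properties 1–3. In the second case the cost of the atom is at least $\ell^{n-p}$, while
$$\int_T|\theta_{j+1}-\theta_j|^2+\int_T|\nabla(\rho_{j+1}-\rho_j)|^p\le C\ell^{n-p}.$$
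Summing over $\mathcal F_j$ bounds the left side by $C2^{-j}$. Hence $\theta_j\to\theta\ge0$ in $L^2$ and $\rho_j\to\rho$ in $W^{1,p}_{\rm loc}$, with $1\le\rho\le1+\Lambda$.

For smooth $f$, every atom satisfies $|\int f\,d\xi|\le C_f\ell F$. Since $p>2$ and $F\ell^{-m}\le\Theta$, the quantity $\ell F=\ell^{n-1-p/2}(F\ell^{-m})$ is at most $\Theta$ times the cost. We may therefore pass to the limit in property 1:
$$\int\theta\operatorname{div}(\rho\nabla f)\,dx=\int f\,d\xi^0\qquad\text{for all smooth }f.\tag{A.11}$$

#### The two distributions

Scale the metric so that the flat ball compactly contains a ball $B\supset T_0$. Join $\rho$ to the density of $P_0$ by a cutoff outside $B$, and keep the name $\rho$. Normalizing gives a local modification $P\in\mathcal T^p(M)$.

There is a bounded weak solution $\psi$ of $\operatorname{div}(\rho\nabla\psi)=\xi^0$ on $M$. To see this, solve the Neumann problem on connected smooth domains that contain $B$ and exhaust $M$. This is possible because $\xi^0$ has mass zero. Normalize the solutions to have mean zero on $B$.

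Their energies are uniformly bounded, by Proposition 2.3(2) and the Poincaré inequality on $B$. On $B$, each solution is a fixed bounded Green potential plus a solution of the homogeneous equation. They are therefore uniformly bounded near $T_0$, and then everywhere by the maximum principle. A weak limit gives $\psi$.

Put
$$u=\theta-\psi+\|\psi\|_\infty+1\ge1 .$$
Then $u\in L^2(P)$. By (A.11), $P(u\,\mathcal L_Pf)=0$ for all $f\in C_c^\infty(M)$, and by approximation for all $f\in C_c^2(M)$.

It remains to show that $u$ is not constant. If it were, $\theta$ would belong to $H^1_{\rm loc}$. On a small ball centered at a point of $\operatorname{supp}\pi_{\Gamma_2}$, it would satisfy
$$-\operatorname{div}(\rho\nabla\theta)=\pi_{\Gamma_2}\ge0,\qquad\theta\ge0 .$$
It also vanishes on the part of that ball outside $T_0$. By Proposition 2.1(2) it would vanish on the whole ball, contradicting the positive mass of $\pi_{\Gamma_2}$ there.

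Thus $dQ=u\,dP/P(u)$ has all the required properties. ∎

## References

1. D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory*. Springer, 1996.
2. A. Barp, C. J. Oates, E. Porcu and M. Girolami. A Riemann–Stein kernel method. *Bernoulli* 28, 2022.
3. V. I. Bogachev, N. V. Krylov and M. Röckner. Elliptic regularity and essential self-adjointness of Dirichlet operators on $\mathbb R^n$. *Ann. Scuola Norm. Sup. Pisa* 24, 1997.
4. E. Bruè, M. Colombo and C. De Lellis. Positive solutions of transport equations and classical nonuniqueness of characteristic curves. *Arch. Ration. Mech. Anal.* 240, 2021.
5. L. Caffarelli, E. Fabes, S. Mortola and S. Salsa. Boundary behavior of nonnegative solutions of elliptic operators in divergence form. *Indiana Univ. Math. J.* 30, 1981.
6. Y. Domar. On the existence of a largest subharmonic minorant of a given function. *Ark. Mat.* 3, 1957.
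7. G. David, M. Engelstein and S. Mayboroda. Square functions, nontangential limits, and harmonic measure in codimension larger than 1. *Duke Math. J.* 170, 2021.
8. G. David, J. Feneuil and S. Mayboroda. Dahlberg's theorem in higher co-dimension. *J. Funct. Anal.* 276, 2019.
9. A. Eberle. *Uniqueness and Non-Uniqueness of Semigroups Generated by Singular Diffusion Operators*. Lecture Notes in Math. 1718, Springer, 1999.
10. L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
11. C. Fefferman and E. M. Stein. $H^p$ spaces of several variables. *Acta Math.* 129, 1972.
12. D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
13. E. Giusti. *Direct Methods in the Calculus of Variations*. World Scientific, 2003.
14. T. Jin, V. Maz'ya and J. Van Schaftingen. Pathological solutions to elliptic problems in divergence form with continuous coefficients. arXiv:0904.1674, 2009.
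15. M. Kolb. On the strong uniqueness of some finite dimensional Dirichlet operators. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* 11, 2008.
16. H. Lee. Strong uniqueness of finite dimensional Dirichlet operators with singular drifts. arXiv:2111.03661, 2021.
17. J. L. Lewis. On very weak solutions of certain elliptic systems. *Comm. Partial Differential Equations* 18, 1993.
18. V. A. Liskevich and Yu. A. Semenov. Dirichlet operators: a priori estimates and the uniqueness problem. *J. Funct. Anal.* 109, 1992.
19. F. Maddalena, S. Solimini and J.-M. Morel. A variational model of irrigation patterns. *Interfaces Free Bound.* 5, 2003.
20. S. Modena and L. Székelyhidi Jr. Non-uniqueness for the transport equation with Sobolev vector fields. *Ann. PDE* 4, 2018.
21. X. Qu and B. C. Vemuri. A framework for improving the characterization scope of Stein's method on Riemannian manifolds. arXiv preprint, September 2022.
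22. X. Qu and B. C. Vemuri. Theory and applications of kernel Stein discrepancy on Riemannian manifolds. arXiv:2501.00695, 2025.
23. J. Serrin. Pathological solutions of elliptic differential equations. *Ann. Scuola Norm. Sup. Pisa* 18, 1964.
24. G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* 15, 1965.
25. N. Wielens. The essential self-adjointness of generalized Schrödinger operators. *J. Funct. Anal.* 61, 1985.
26. Q. Xia. Optimal paths related to transport problems. *Commun. Contemp. Math.* 5, 2003.
27. Orlicz regularity for elliptic equations with measure data. arXiv:2612.25666, 2026.
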